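# Sharp uniform bounds for marked empirical processes of reversible Markov chains and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical process marked by martingale differences converges in $L^2(\mathbb R,\nu)$ under little more than stationarity and ergodicity. We determine how large its supremum can be when the data come from a reversible Markov chain and nothing else is known about the transition law. For bounded marks, the normalized process satisfies $P(\|Z_n\|_\infty\ge un^{1/6})\le Ce^{-cu^3}$ with absolute constants. Both the factor $n^{1/6}$ and the cubic exponent are attained. As a consequence, the mixing rate $\beta(k)=O(k^{-a})$ guarantees weak convergence in the uniform norm, and with it the validity of the Kolmogorov–Smirnov type test, if and only if $a>1/3$.

## 1. Introduction and main results

This paper concerns the uniform norm of a marked empirical process. We first fix the notation. Let $\{\xi_i\}_{i\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with transition kernel $Q$ and marginal law $\pi$. For measurable real functions $f$ and $\psi$, put $X_i=f(\xi_i)$, $m_i=\psi(\xi_{i-1},\xi_i)$ and
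$$
S_n(x)=\sum_{i=1}^n 1\{X_{i-1}\le x\}\,m_i,\qquad Z_n(x)=\frac{S_n(x)}{\sqrt n},\qquad \Psi(x)=E[m_1^2\,1\{X_0\le x\}].
$$
We write $B$ for a standard Brownian motion and $\|\cdot\|_\infty$ for the supremum over $x\in\mathbb R$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Sections 1–3, unless stated otherwise.

Koul and Stute (1999) and Escanciano (2007) obtained weak convergence of such processes in the uniform metric under regularity conditions on the conditional law of the covariate. Tsukuda and Nishiyama (2020) dispensed with these conditions by working in $L^2(\mathbb R,\nu)$, where $\nu$ is a finite Borel measure. In particular, $Z_n$ converges there to $B\circ\Psi$ whenever the chain is ergodic and the marks are bounded martingale differences. Their motivating model, a scalar ergodic diffusion, has a property that their argument does not use: it is reversible. We ask how much control of the uniform norm reversibility provides by itself.

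**Assumption 1.1.** (i) $(\xi_0,\xi_1)$ and $(\xi_1,\xi_0)$ have the same law. (ii) $|\psi|\le1$ and $E[m_1\mid\xi_0]=0$.

The first result, proved in Section 2, is an inequality of Dvoretzky–Kiefer–Wolfowitz type. It needs neither ergodicity nor densities, and it has no logarithmic factor.

**Theorem 1.1.** *Under Assumption 1.1, for all $n\ge1$ and $u>0$,*
$$
P\big(\|Z_n\|_\infty\ge u\,n^{1/6}\big)\le C\exp(-cu^3).
$$

*Remark 1.1.* Reversibility cannot be omitted. If the $m_i$ are independent fair signs and $X_i=\sum_{t=1}^i2^{-t}m_t$, then $S_n(X_n)$ is the number of positive marks. This is the familiar bisection example of sequential learning; see Rakhlin, Sridharan and Tewari (2015). Restarting it with probability $1/n$ at each step gives a stationary chain for which $\|Z_n\|_\infty$ has order $n^{1/2}$ with probability bounded away from zero.

The inequality is already optimal for the sign marks that Tsukuda and Nishiyama use for time series.

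**Assumption 1.2.** $X_i=\xi_i$ is a stationary reversible Markov chain whose marginal law is uniform on $(-1,1)$. Moreover, $P(X_1>0\mid X_0)=1/2$ and $m_i=\operatorname{sign}(X_i)$.

This assumption implies Assumption 1.1. The second result is proved in Section 3.

**Theorem 1.2.** *For every $n$ and every $u$ with $1\le u\le cn^{1/3}$, there is a chain satisfying Assumption 1.2 such that*
$$
P\big(Z_n(X_s)\ge u\,n^{1/6}\big)\ge\exp(-Cu^3)\qquad(n/2\le s\le n).
$$

*Remark 1.2.* Every deterministic $\nu$ satisfies $E\int Z_n^2\,d\nu\le\nu(\mathbb R)$. If $\nu$ is replaced by the empirical measure of $X_0,\dots,X_{n-1}$, the two theorems show that the worst case of this expectation has exact order $n^{1/3}$.

We apply these results to goodness-of-fit tests for a fixed chain. Let $\beta(k)=\int\|Q^k(z,\cdot)-\pi\|_{\rm TV}\,\pi(dz)$ be its absolute regularity coefficients.

**Theorem 1.3.** *(i) Suppose that Assumption 1.1 holds and that $\beta(k)=O(k^{-a})$ for some $a>1/3$. Then $Z_n$ converges weakly to $B\circ\Psi$ in $\ell^\infty(\mathbb R)$.*

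*(ii) There is a chain satisfying Assumption 1.2, with $\beta(k)=O(k^{-1/3})$, such that $\liminf_nP(\|Z_n\|_\infty\ge v)\ge cv^{-2}$ for all large $v$. In particular, (i) is false for $a=1/3$.*

*(iii) There is a chain satisfying Assumption 1.2, with $\beta(k)\to0$, such that $P(\|Z_n\|_\infty\ge c\,n^{1/6}/\log^2n)\to1$.*

Part (i) is proved in Section 4, and parts (ii) and (iii) in Section 5. The chains in (ii) and (iii) meet the hypotheses of Tsukuda and Nishiyama. Their theorem therefore does not extend to the uniform topology, even for reversible chains.

*Remark 1.3.* The general uniform central limit theorems of Arcones and Yu (1994) and Doukhan, Massart and Rio (1995) require $a>1$. For slower mixing, Yu (1994) obtained uniform rates of convergence that fall short of $n^{-1/2}$. Bradley (2025) discusses how little reversibility helps the ordinary central limit theorem at polynomial mixing rates. Here the finite-dimensional limits need only ergodicity, and the exponent $1/3$ comes entirely from tightness.

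*Remark 1.4.* Reading a reversible process in both time directions goes back to Lyons and Zheng (1988); see also Naor, Peres, Schramm and Sheffield (2006). Lemma 3.1 adapts the reversible chart construction of OpenAI (2026), devised for a problem on Markov type, and uses a theorem of Jakobsen (2015). The scaling $S_n\approx n^{2/3}$ in Section 3 parallels that of the true self-repelling motion of Tóth and Werner (1998), although no result on that process is used. The regeneration scheme in Section 5 follows the examples of Doukhan, Massart and Rio (1994).

*Remark 1.5.* We do not decide whether $\beta(k)=o(k^{-1/3})$ suffices in (i). Nor do we treat high-frequency sampling of diffusions.

## 2. Proof of Theorem 1.1

Fix $n$. We may assume that $f$ takes values in $\{1,\dots,N\}$. Indeed, composing $f$ with finer and finer nondecreasing step functions eventually preserves the order relations among $X_0,\dots,X_{n-1}$, and hence preserves $\|S_n\|_\infty$. No constant will depend on $N$.

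Let $\mathcal G_t=\sigma(\xi_i:i\ge t)$. Reversibility gives $E[F(\xi_{t-k})\mid\mathcal G_t]=Q^kF(\xi_t)$ for bounded $F$.

A *reverse stopping time* is a variable $\tau\in\{0,\dots,n\}$ with $\{\tau=t\}\in\mathcal G_t$ for all $t$. A *probe* is a pair $(x,\tau)$ in which, in addition, $x\in\{1,\dots,N\}$ is random and $\{x=y,\tau=t\}\in\mathcal G_t$ for all $y,t$. Its *score* is
$$
\Sigma(x,\tau)=\max_{0\le t\le\tau}|S_t(x)|.
$$
The score $\Sigma(\mathcal P)$ of a list $\mathcal P$ of probes is the largest score in the list. Finally, put $\Lambda=\max_{0\le s\le t\le n}|S_t(X_s)-S_s(X_s)|$. For fixed $s$ this difference is a martingale in $t$, so Azuma's maximal inequality gives
$$
P(\Lambda\ge y)\le2n\exp(-y^2/(2n)).\tag{2.1}
$$

The theorem follows from two lemmas. The first bounds a single probe. The second shortens a list of probes at a small cost.

**Lemma 2.1.** *There is an absolute constant $c_1\in(0,1/4]$ such that every probe satisfies $P(\Sigma(x,\tau)\ge un^{2/3})\le C\exp(-c_1u^3)$ for all $u>0$.*

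**Lemma 2.2.** *Let $\mathcal P$ be a list of $M$ probes, $2\le M\le n$, and let $p=M^{1/35}$. There is a list $\mathcal P'$ of $\lfloor M/p\rfloor$ probes such that, outside an event of probability at most $C/p$,*
$$
\Sigma(\mathcal P)\le\Sigma(\mathcal P')+Cn^{2/3}\,\frac{\log M}{p}+\Lambda .
$$

To deduce the theorem, we may assume that $u$ exceeds a large absolute constant and that $u\le n^{1/3}$. Put $M_*=\exp(c_1u^3/16)$. The list $\mathcal P_0=\{(X_s,s):0\le s<n\}$ satisfies $\|S_n\|_\infty\le\Sigma(\mathcal P_0)+\Lambda$.

Apply Lemma 2.2 repeatedly, say $k$ times, until at most $M_*$ probes remain. The lengths of the lists decrease at least geometrically. Hence $k\le C\log n$, the exceptional probabilities sum to at most $CM_*^{-1/35}$, and the terms $(\log M)/p$ have a bounded sum. By Lemma 2.1, the last list has score below $un^{2/3}/2$ except with probability $C/M_*$. Outside these events,
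$$
\|S_n\|_\infty\le\tfrac34un^{2/3}+(k+1)\Lambda .
$$
It remains to bound $P((k+1)\Lambda\ge un^{2/3}/4)$ by means of (2.1). If $k=0$, then $n\le M_*$, and this probability is at most $2M_*e^{-u^3/32}\le2/M_*$. If $k\ge1$, then $n>M_*$, and it is at most $2n\exp(-cn^{1/3}/\log^2n)\le C/n\le C/M_*$. Theorem 1.1 follows.

### 2.1. Proof of Lemma 2.1

For a signed measure $v$ on $\{1,\dots,N\}$, let $\|v\|=\max_y|v([1,y])|$. This is the total mass when $v\ge0$, and $|v(I)|\le2\|v\|$ for every interval $I$. For a bounded measurable map $H$ from states to signed measures, define
$$
TH(z)(dy)=1\{f(z)\le y\}\int\psi(z,z')H(z')(dy)\,Q(z,dz'),\qquad g(z)=\int\|H(z')-H(z)\|\,Q(z,dz').
$$
Since $\psi$ is centered, we may replace $H(z')$ by $H(z')-H(z)$ in the first formula. Therefore
$$
\|TH\|\le2g.\tag{2.2}
$$
All relations between functions of the state are understood $\pi$-almost everywhere.

Take a reverse stopping time $\sigma\le\tau$ and numbers $0\le\lambda\le1/2$ and $|\theta|\le1/2$. Set
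$$
W_t=\prod_{i=t+1}^{\tau}(1-\lambda)\big(1+\theta m_i1\{X_{i-1}\le x\}\big),\qquad
H(z)=\frac1n\sum_{t=0}^nE\big[1\{\sigma<t\le\tau\}W_t\,\delta_x\mid\xi_t=z\big].
$$
Define $H^+$ and $H^-$ like $H$, with the indicator replaced by $1\{t=\tau\}$ and $1\{t=\sigma\}$ respectively.

The random measure in the $t$-th term of $H$ is $\mathcal G_t$-measurable. By the Markov property, the operator $(1-\lambda)(Q+\theta T)$ sends that term to $E[1\{\sigma\le t-1<\tau\}W_{t-1}\delta_x\mid\xi_{t-1}=z]$. Summing over $t$, we get
$$
H+H^-=H^++(1-\lambda)(QH+\theta TH),\qquad \pi(\|H^+\|)=\frac1n,\qquad \pi(\|H^-\|)=\frac{E[W_\sigma]}n.\tag{2.3}
$$
Write $h=\|H\|$. Taking total masses and using (2.2) gives
$$
h+\|H^-\|\le\|H^+\|+(1-\lambda)Qh+2|\theta|g.\tag{2.4}
$$
Integration against $\pi$ then yields
$$
E[W_\sigma]\le1+2n|\theta|\,\pi(g).\tag{2.5}
$$

Now let $\lambda\ge1/n$, and put $d=(E\|H(\xi_1)-H(\xi_0)\|^3)^{1/3}$, so that $\pi(g^3)\le d^3$. We claim that
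$$
|\theta|d\le\lambda\quad\Longrightarrow\quad d^3\le C\lambda.\tag{2.6}
$$

Assume $|\theta|d\le\lambda$, and let $R=\sum_{k\ge0}(1-\lambda)^kQ^k$. The Markov property gives
$$
R\|H^+\|(z)=\frac1n\sum_{t=-\infty}^nE\big[1\{t\le\tau\}(1-\lambda)^{\tau-t}\mid\xi_t=z\big]\le\frac{n+1/\lambda}{n}\le2.
$$
Iterating (2.4), we obtain $h\le2+2|\theta|Rg$. In particular, $\pi(h^3)\le4^3$.

For $0\le t\le1/\lambda$ we have
$$
Rg(\xi_t)\le4\,E\Big[\sum_{k\ge0}(1-\lambda)^kg(\xi_k)\,\Big|\,\xi_0,\dots,\xi_t\Big].
$$
Cover $[0,n]$ by at most $C\lambda n$ windows of this length and apply Doob's inequality in each. The result is $E\max_{0\le t\le n}Rg(\xi_t)^2\le C\lambda n(d/\lambda)^2$. Consequently,
$$
\pi(h^2\|H^+\|)=\frac1nE[h(\xi_\tau)^2]\le C\lambda .
$$
Multiply (2.4) by $h^2$ and integrate. Hölder's inequality gives $\pi(h^2Qh)\le\pi(h^3)$ and $|\theta|\pi(h^2g)\le C\lambda$. Hence $\pi(h^2\|H^-\|)\le C\lambda$ as well. By (2.3),
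$$
\tfrac12\|QH-H\|\le\lambda h+\|H^+\|+\|H^-\|+2|\theta|g .
$$
Thus $\pi(h^2\|QH-H\|)\le C\lambda$, and Lemma 2.3 below proves (2.6).

Choose an absolute constant $c_0\in(0,1/2]$ so small that, for $|\theta|\le c_0\lambda^{2/3}$, the conclusion of (2.6) implies $|\theta|d\le\lambda/2$. The quantity $|\theta|d$ is continuous in $\theta$ and vanishes at $\theta=0$. It therefore stays at most $\lambda/2$ throughout this range. By (2.5), $E[W_\sigma]\le2\lambda n$ when $\theta=c_0\lambda^{2/3}$.

Let $5/c_0\le v\le n^{1/3}$, and choose $\lambda$ so that $\lambda n=(c_0v/5)^3$. Let $\sigma$ be the largest $t\le\tau$ with $S_\tau(x)-S_t(x)\ge vn^{2/3}$, or $0$ if there is none. We have $1-\lambda\ge e^{-2\lambda}$, $\theta^2\le\lambda$, and $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. So, if such a $t$ exists,
$$
W_\sigma\ge\exp(\theta vn^{2/3}-3\lambda n)=e^{2\lambda n}.
$$
This event has probability at most $2\lambda ne^{-2\lambda n}\le e^{-(c_0v/5)^3}$. The same bound holds with $-\psi$ in place of $\psi$. Since $\Sigma(x,\tau)\le2\max_{t\le\tau}|S_\tau(x)-S_t(x)|$, the lemma follows; the remaining values of $v$ are trivial. ∎

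### 2.2. Proof of Lemma 2.2

We may assume $p\ge2$. Put
$$
L=n^{2/3}/p,\qquad r=n^{-1/3}p^{-5},\qquad q=\lceil n/p^2\rceil,\qquad G(z)=\frac1n\sum_{k=1}^nP(X_k\in\cdot\mid\xi_0=z).
$$
As $n\ge p^{35}$, we have $L\ge2$ and $n/L^2\le p^{-4}$.

*Step 1: common starting times.* Let $s\le n$ be a nonnegative multiple of $q$. There are at most $p^2+1$ such times. For each probe $(x,\tau)$ of $\mathcal P$, consider the probe that equals $(x,\tau)$ on $\{s\le\tau<s+q\}$ and equals $(1,s)$ otherwise. Apply Lemma 2.1 to it on the time interval $[s,s+q]$. Since $L^3/q^2\ge p/4$, outside an event of probability $CMp^2e^{-cp}\le C/p$ every probe of $\mathcal P$ satisfies
$$
\Sigma(x,\tau)\le\Sigma(x,q\lfloor\tau/q\rfloor)+L.
$$
It is thus enough to treat, for each such $s$, a list $(x_1,s),\dots,(x_M,s)$ in which $x_1\le\dots\le x_M$ are $\mathcal G_s$-measurable.

*Step 2: selection of the new probes.* At first all indices $j$ are *active* and have weight one. At the times $t=s,s-1,\dots,0$, carry out the following operations in order, resolving choices by a fixed rule.

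(a) If $j$ is active and $|S_s(x_j)-S_t(x_j)|\ge L$, deactivate $j$ and select $(x_j,t)$.

(b) As long as there are distinct active $j,j'$ with $G(\xi_t)(J)\le r$, where $J=(x_j\wedge x_{j'},\,x_j\vee x_{j'}]$, deactivate the lighter one, say $j$. Add its weight to that of $j'$, call $j'$ its *parent*, and put $J_j=J$.

(c) Suppose that $j$ was deactivated by (b) at a time $\sigma_j>t$. If $\#\{t\le i<\sigma_j:X_i\in J_j\}$ is at least $L$ for the first time, select $(x_j,t)$.

In all cases let $\sigma_j$ be the time at which $j$ is deactivated, with $\sigma_j=0$ if it never is. These are reverse stopping times, and every selection made at time $t$ is $\mathcal G_t$-measurable.

*Step 3: comparison of scores.* By (a), $\Sigma(x_j,s)\le\Sigma(x_j,\sigma_j)+2L+2$. There are four cases.

- If $j$ is never deactivated, then $\Sigma(x_j,\sigma_j)=0$.
- If $j$ is deactivated by (a), then $(x_j,\sigma_j)$ is selected.
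- Suppose that $(x_j,t)$ is selected by (c). Then $X_t\in J_j$, so between the times $t$ and $\sigma_j$ the sums at the thresholds $x_j$ and $X_t$ differ in at most $L+1$ terms. Hence $\Sigma(x_j,\sigma_j)\le\Sigma(x_j,t)+L+1+\Lambda$.
- Otherwise $j$ has a parent $j'$, and $\Sigma(x_j,\sigma_j)\le\Sigma(x_{j'},s)+L$.

Final weights at least double along a chain of parents, so such a chain has at most $\log_2M$ links. Therefore every $\Sigma(x_j,s)$ exceeds the largest selected score, taken as zero if nothing is selected, by at most $CL\log M+\Lambda$.

*Step 4: few probes are selected.* By reversibility and Markov's inequality, a given index is selected by (c) with probability at most $nr/L=p^{-4}$. We now prove a similar bound, averaged over $j$, for (a).

Use the construction of Section 2.1 for each probe $(x_j,s)$ and time $\sigma_j$, with $\lambda=0$ and $\theta=\pm1/L$. Denote the products by $W^j_t$, and let $H$ be the average over $j$ of the resulting maps. By (a), $W^j_t\le3$ for $\sigma_j<t\le s$, so $\|H\|\le3$. Set
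$$
D_t=H(\xi_t)-H(\xi_{t-1}),\qquad \gamma=\frac nL\,E\|D_1\|,\qquad \ell=\frac{1+\gamma}n .
$$
The linear identity (2.3) survives averaging. Together with (2.2), it gives
$$
\frac1M\sum_jE[W^j_{\sigma_j}]\le1+2\gamma,\qquad \pi(\|QH-H\|)\le4\ell.\tag{2.7}
$$

Let $I$ be a $\mathcal G_s$-measurable interval and $F(z)=H(z)(I)$. For $t\le s$, reversibility gives
$$
E[D_t(I)^2]=E\big[F(\xi_{t-1})^2-F(\xi_t)^2-2F(\xi_t)(QF-F)(\xi_t)\big].
$$
Sum this over $t$ and over a $\mathcal G_s$-measurable family $\mathcal I$ of disjoint intervals. Since $\|H\|\le3$,
$$
E\sum_{t=1}^s\sum_{I\in\mathcal I}D_t(I)^2\le9+12n\,\pi(\|QH-H\|)\le Cn\ell.\tag{2.8}
$$
Put $x_0=0$. Each $(0,x_j]$ is a disjoint union of intervals $(x_{(i-1)2^k},x_{i2^k}]$, with at most one for each $k\le\log_2M$. The Cauchy–Schwarz inequality and (2.8) therefore give the first of the two bounds
$$
\frac1n\sum_{t=1}^sE\max_jD_t([1,x_j])^2\le C\ell\log^2M,\qquad
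E\int D_1([1,y])^2\,G(\xi_1)(dy)\le C\ell.\tag{2.9}
$$
For the second, repeat the derivation of (2.8) with $n$ in place of $s$ and the single interval $[1,X_{n+1}]$, and then use stationarity.

Let $a=\max_{0\le y\le N}D_1([1,y])$. As $D_1$ and $-D_1$ have the same law, $E\|D_1\|\le2E[a]$. If $a>0$, let $y_1$ be the first maximizer, and let $y_0$ be the least integer with $H(\xi_1)((y_0,y_1])\le a/2$. The interval $I=[y_0,y_1]$ is a function of $(\xi_0,\xi_1)$, and it satisfies
$$
H(\xi_1)(I)\ge a/2,\qquad D_1([1,y])\ge a/2\quad(y\in I).\tag{2.10}
$$
If $a=0$, take $I=\emptyset$. For a deterministic interval $J$, put
$$
\chi(z,J)=\frac1n\sum_{t=1}^sP\big(x_j\in J\text{ for some }j\text{ with }\sigma_j<t\mid\xi_t=z\big).
$$
Define $\alpha_1=a^2\chi(\xi_1,I)$ and $\alpha_2=a^2G(\xi_1)(I)$. Given $\xi_t$, the set $\{x_j:\sigma_j<t\}$ is independent of $\xi_{t-1}$. Hence (2.9) and (2.10) imply
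$$
E[\alpha_1]\le C\ell\log^2M,\qquad E[\alpha_2]\le C\ell .
$$

By (b), an interval $J$ contains $x_j$ for at most $1+G(\xi_t)(J)/r$ indices with $\sigma_j<t$. The definition of $H$ then gives
$$
\frac a2\le H(\xi_1)(I)\le\frac3M\Big(1+\frac{G(\xi_1)(I)}r\Big)\chi(\xi_1,I).
$$
So either $a^3\le12\alpha_1/M$ or $a^5\le12\alpha_1\alpha_2/(Mr)$. By Hölder's inequality,
$$
E\|D_1\|\le C\Big(\frac{\ell\log^2M}M\Big)^{1/3}+C\Big(\frac{\ell^2\log^2M}{Mr}\Big)^{1/5}.
$$
Insert the values of $L$, $r$ and $\ell$, and use $M^{-1}\log^2M\le Cp^{-30}$. We find $\gamma\le Cp^{-4}(1+\gamma)^{2/5}$. Thus $\gamma\le Cp^{-4}$ for either sign of $\theta$.

The sum of $W^j_{\sigma_j}$ over the two signs of $\theta$ is at least
$$
2e^{-n/L^2}\cosh\frac{S_s(x_j)-S_{\sigma_j}(x_j)}L\ \ge\ e^{-n/L^2}\big(2+1\{j\text{ is selected by (a)}\}\big).
$$
By (2.7), the expected number of selections by (a) is at most $CMp^{-4}$.

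Summing over the starting times $s$, the expected total number of selections is at most $CMp^{-2}$. This number exceeds $M/p$ with probability at most $C/p$. Order the selections by decreasing time, breaking ties by a fixed rule. Keep the first $\lfloor M/p\rfloor$ of them, padding with $(1,0)$ if necessary. Each entry of the resulting list $\mathcal P'$ is a probe, and Steps 1 and 3 give the required inequality. ∎

### 2.3. A technical lemma

The following inequality is the source of the exponent $3$.

**Lemma 2.3.** *Under Assumption 1.1 (i), every bounded measurable map $H$ from states to nonnegative measures on $\{1,\dots,N\}$ satisfies*
$$
E\|H(\xi_1)-H(\xi_0)\|^3\le18\,\pi\big(\|H\|^2\,\|QH-H\|\big).
$$

*Proof.* For $i=0,1$, let $F_i$ be the piecewise linear function on $[0,N]$ that equals $H(\xi_i)([1,k])$ at each integer $k$. Put $h_i=F_i(N)$ and $D=F_1-F_0$. Since $D(0)=0$ and $|D'|\le F_0'+F_1'$, exchangeability of $(\xi_0,\xi_1)$ gives
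$$
E\max|D|^3\le3E\int D^2(F_0'+F_1')=6E\int D^2F_0'.
$$
Integration by parts, followed by exchangeability, shows that
$$
E\int F_1^2F_0'=E[h_1^2h_0]-2E\int F_0F_1F_1'=E[h_0^2h_1]-2E\int F_0F_1F_0'.
$$
Expanding $D^2$ and using $\int F_0^2F_0'=h_0^3/3$, we obtain
$$
E\int D^2F_0'=E[h_0^2h_1]-4E\int F_0F_1F_0'+\tfrac13E[h_0^3]=E[h_0^2D(N)]-4E\int D\,F_0F_0'.
$$
The last expression is linear in $D$, so $D$ may be replaced there by $E[D\mid\xi_0]$. The maximum modulus of this function is $\|QH-H\|(\xi_0)$. Since $\int F_0F_0'=h_0^2/2$, the expression is at most $3\pi(\|H\|^2\|QH-H\|)$. ∎

## 3. Proof of Theorem 1.2

The idea is to observe a random point of a window of length $K$, and to let the next mark deform the line near that point. A threshold taken from the future diffuses in the window for about $K^3$ steps. During that time each term of $S_n$ has a bias of order $1/K$.

Let $K\ge60$ be an integer. Let $\varphi$ be the continuous function that vanishes outside $(-3,1)$, is linear on $[-3,-2]$ and on $[-2,1]$, and has $\varphi(-2)=2$. For $k\in\{1,\dots,K\}$ put
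$$
b_k(y)=y+\sum_{i\in\mathbb Z}\varphi(y-k-iK).
$$
This is an increasing bijection of $\mathbb R$ with $b_k(k-2)=k$. Its inverse has the same form, with $\varphi$ replaced by the negative of the tent function of height $2$ on $(-3,1)$ that peaks at $0$. The integer translates of either tent function sum to $4$. Hence, for $U$ uniform on $\{1,\dots,K\}$, $y\in\mathbb R$ and $j\in\{-1,0,1\}$,
$$
E[b_U^j(y)-y]=4j/K,\qquad |b_U^j(y)-y|\le2,\qquad P(b_U^j(y)\ne y)\le4/K.\tag{3.1}
$$

Let $\omega_t=(U_t,\eta_t)$ be independent and uniform on $\{1,\dots,K\}\times\{0,1\}$, and put $m_t=2\eta_t-1$. For $\omega=(k,\eta)$ and $\omega'=(k',\eta')$, define
$$
h_{\omega,\omega'}=b_k^{\eta'}\circ b_{k'}^{-\eta}.
$$
Then $h_{\omega',\omega}=h_{\omega,\omega'}^{-1}$, and $h_{\omega,\omega}$ is the identity. Write $h_t=h_{\omega_{t-1},\omega_t}$ and $Y_t=h_1\circ\dots\circ h_t(U_t)$. For a given $s$, set
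$$
A_t=\eta_{t+1}1\{Y_t<Y_s\}-(1-\eta_{t+1})1\{Y_t\le Y_s\},\qquad
\Gamma_s=\sum_{t=0}^{s-1}\big(m_{t+1}1\{\eta_t<\eta_s\}+1\{\eta_t=\eta_s\}A_t\big).
$$
We need two lemmas.

**Lemma 3.1.** *For all $n$ and $\varepsilon>0$, there is a chain satisfying Assumption 1.2 that can be coupled with $\{\omega_t\}$ as follows. We have $\operatorname{sign}(X_t)=m_t$ for all $t$. Moreover, with probability at least $1-\varepsilon$, for all $0\le s,t\le n$,*
$$
\eta_t=\eta_s\ \text{ and }\ Y_t<Y_s\quad\Longrightarrow\quad X_t<X_s.\tag{3.2}
$$

**Lemma 3.2.** *If $K$ exceeds a suitable absolute constant and $s\ge K^3$, then $P(\Gamma_s\ge s/(8K))\ge\exp(-Cs/K^3)$.*

To deduce the theorem, take $K=\lfloor n^{1/3}/(32u)\rfloor$. This is as large as we wish if the constant $c$ in the theorem is small. Let $n/2\le s\le n$. On the event (3.2) we have $S_s(X_s)\ge\Gamma_s$. By Azuma's inequality, $S_n(X_s)-S_s(X_s)\ge-s/(16K)$ except with probability $e^{-cn/K^2}$. Thus
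$$
P\big(S_n(X_s)\ge n/(32K)\big)\ge e^{-Cn/K^3}-e^{-cn/K^2}-\varepsilon .
$$
For large $K$ and small $\varepsilon$, the right side is at least $\frac12e^{-Cn/K^3}$. Since $n/(32K)\ge un^{2/3}$ and $1\le n/K^3\le(64u)^3$, Theorem 1.2 follows.

### 3.1. Proof of Lemma 3.1

We use the following result of Jakobsen (2015, Corollary 17). For every finite set $A'\subset\mathbb R$ and every $\delta>0$, there is a random strictly increasing map $\Phi:A'\to\mathbb N$, with finitely many possible values, such that the images of any two subsets of equal size have laws within $\delta$ in total variation.

Let $A$ be the finite set of all possible values of $Y_0,\dots,Y_n$. Let $A'$ be the union of $A$ and all the sets $h_{\omega,\omega'}(A)$. Take $\delta=\varepsilon/n$, and let $\mu$ be the law of $\Phi|_A$.

Call a pair $(\zeta,\zeta')$ of increasing maps on $A$ *compatible with* $h$ if $\zeta'(y)=\zeta(h(y))$ whenever $y$ and $h(y)$ belong to $A$. For $h=h_{\omega,\omega'}$, the pair $(\Phi|_A,\Phi\circ h|_A)$ is compatible, and the law of its second component is within $\delta$ of $\mu$. Changing that component on an event of probability at most $\delta$ gives a coupling $\mu_{\omega,\omega'}$ of $\mu$ with itself that is compatible with probability at least $1-\delta$.

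Do this for one ordering of each pair $\omega\ne\omega'$, and use the transposed coupling for the other ordering. This is legitimate because $h_{\omega',\omega}=h_{\omega,\omega'}^{-1}$. For $\omega=\omega'$, use the diagonal coupling.

The law $(2K)^{-2}\mu_{\omega,\omega'}(\zeta,\zeta')$ is symmetric in $(\omega,\zeta)$ and $(\omega',\zeta')$. It therefore defines a finite stationary reversible chain $(\omega_t,\zeta_t)$. Every coupling has first marginal $\mu$, so $\omega_{t+1}$ is uniform and independent of the past. With probability at least $1-\varepsilon$ the first $n$ steps are all compatible. In that case, for $t\le n$,
$$
\zeta_t(U_t)=\zeta_{t-1}(h_t(U_t))=\dots=\zeta_0(Y_t).
$$

Order the states $(k,\eta,\zeta)$ lexicographically by $(\eta,\zeta(k))$, breaking ties arbitrarily. Assign to them consecutive subintervals of $(-1,1)$ whose lengths are twice their stationary probabilities. Draw each $X_t$ uniformly from the interval of the current state, using independent randomness. Then $\{X_t\}$ is a reversible Markov chain with uniform marginal law, and $X_t>0$ exactly when $\eta_t=1$. Property (3.2) holds because $\zeta_0$ is strictly increasing. ∎

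### 3.2. Proof of Lemma 3.2

Define $V_{s-1}=b_{U_s}^{-\eta_{s-1}}(U_s)$ and, for $1\le t<s$,
$$
V_{t-1}=b_{U_t}^{\eta_{t+1}-\eta_{t-1}}(V_t).
$$
By downward induction, $h_{t+1}\circ\dots\circ h_s(U_s)=b_{U_t}^{\eta_{t+1}}(V_t)$. Hence
$$
A_t=\eta_{t+1}1\{U_t<V_t+2\}-(1-\eta_{t+1})1\{U_t\le V_t\}.
$$
Let $\mathcal H_t=\sigma(\eta_0,\dots,\eta_s,U_{t+1},\dots,U_s)$. Then $V_t$ is $\mathcal H_t$-measurable, while $U_t$ is independent of $\mathcal H_t$. On $\{0\le V_t\le K-2\}$ we therefore have
$$
E[A_t\mid\mathcal H_t]\ge(m_{t+1}V_t+\eta_{t+1})/K.\tag{3.3}
$$

We first bound from below the probability of the event $\mathcal E$ that all the $V_t$ lie in $[0,K-2]$. By (3.1), the conditional means of the increments of $V$ telescope. So $|V_t-U_s-R_t|\le3$, where $R_t$ is a martingale in decreasing $t$ with $R_{s-1}=0$. Its increments are bounded by $3$ and have conditional variances at most $16/K$.

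The function $\phi(y)=(1-y^2)_+^2$ has a Lipschitz derivative, and $\phi''(y)\ge-4\cdot1\{|y|<3/5\}$ almost everywhere. Also $\phi\ge1/8$ on $[-4/5,4/5]$. Thus
$$
\phi(y+z)\ge\phi(y)+\phi'(y)z-16z^2\phi(y)\qquad(|z|\le1/5).
$$
Apply this to $4R_t/K$, stopped when it leaves $(-1,1)$. We get
$$
P\big(\max_t|R_t|<K/4\mid\mathcal H_{s-1}\big)\ge(1-4096/K^3)^s.
$$
Since $P(K/3\le U_s\le2K/3)\ge1/4$, it follows that
$$
P(\mathcal E)\ge\tfrac14\exp(-Cs/K^3).\tag{3.4}
$$

Write $\iota_t=1\{\eta_t=\eta_s\}$ and $\bar V_t=(V_t\vee0)\wedge K$. On $\mathcal E$, inequality (3.3) gives
$$
\Gamma_s\ge\frac1K\sum_t\iota_t\eta_{t+1}+\eta_s\sum_t(1-\eta_t)m_{t+1}+\sum_t\iota_t\big(A_t-E[A_t\mid\mathcal H_t]\big)+\frac1K\sum_t\iota_tm_{t+1}\bar V_t .
$$
We claim that, outside an event of probability $C\exp(-cs/K^2)$, the first term is at least $s/(5K)$ and each of the other three has modulus at most $s/(50K)$.

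For the first term, condition on $\eta_s$ and discard $t=s-1$. The summands of each parity are then independent Bernoulli variables with mean $1/4$. The second and third sums are martingales with bounded increments, in forward and backward time respectively, so Azuma's inequality applies.

For the fourth term, (3.1) and Azuma's inequality show that $V$ moves at most $8s/K$ times, except with probability $e^{-cs/K^2}$. Discard the last two summands, and replace $\bar V_t$ by $\bar V_{t+2}$ in the others. This changes the sum by at most $2K+32s/K$, which is at most $s/100$ for large $K$. Now $\iota_tm_{t+1}\bar V_{t+2}$ is a function of $\omega_t,\dots,\omega_s$, is bounded by $K$, and is centered given $\omega_{t+2},\dots,\omega_s$. Azuma's inequality for each parity bounds the new sum by $s/100$, except with probability $Ce^{-cs/K^2}$. This proves the claim.

We conclude that
$$
P(\Gamma_s\ge s/(8K))\ge\tfrac14e^{-Cs/K^3}-Ce^{-cs/K^2}.
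$$
Since $s/K^3\ge1$, the second term is at most half of the first when $K$ is large. ∎

## 4. Application 1: Kolmogorov–Smirnov type goodness-of-fit test under slow mixing

### 4.1. Problem setting and test procedure

Suppose that we observe $X_0,\dots,X_n$ from a real-valued stationary reversible chain. Assume that its marginal law is continuous and that $\beta(k)=O(k^{-a})$ for some $a>1/3$. For a given function $g_0$, the null hypothesis is that $\operatorname{sign}(X_1-g_0(X_0))$ is a fair sign given $X_0$. We use the statistic
$$
\mathcal K_n=\sup_{x\in\mathbb R}\Big|\frac1{\sqrt n}\sum_{i=1}^n1\{X_{i-1}\le x\}\operatorname{sign}(X_i-g_0(X_{i-1}))\Big|,
$$
which can be computed without knowing the invariant law.

By Theorem 1.3 (i), $\mathcal K_n$ converges in distribution to $\sup_{0\le t\le1}|B(t)|$ under the null hypothesis. If the conditional mean of the sign is not almost surely zero, then $E[m_11\{X_0\le x\}]\ne0$ for some $x$. In that case $\mathcal K_n\to\infty$ by the ergodic theorem.

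### 4.2. Justification of the procedure: proof of Theorem 1.3 (i)

The finite-dimensional distributions converge by the central limit theorem for stationary ergodic martingale differences. By Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996), it remains to prove asymptotic equicontinuity for the totally bounded semimetric $|\Psi(x)-\Psi(y)|$.

Choose $\gamma$ with $1/(1+a)<\gamma<3/4$. Split $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil n^\gamma\rceil$, the last one possibly shorter. Let $Z^j$ be the contribution of the $j$-th block to $Z_n$. The joint law of the blocks of one parity is within $(n/q)\beta(q)=o(1)$ of the product of its marginals in total variation, as in Yu (1994). We may therefore consider a single parity and assume that the $Z^j$ are independent.

Put $b=\max_j\|Z^j\|_\infty$. Theorem 1.1 and a union bound give
$$
E[b^2]\le Cn^{-1}q^{4/3}(\log n)^{2/3}=O(n^{-\epsilon})\tag{4.1}
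$$
for some $\epsilon>0$. Define
$$
\rho(x,y)^2=\sum_j(Z^j(x)-Z^j(y))^2,\qquad \Delta=\sup_{x,y}\big|\rho(x,y)^2-E[\rho(x,y)^2]\big|.
$$
Orthogonality of martingale differences gives $E[\rho(x,y)^2]\le|\Psi(x)-\Psi(y)|\le1$.

As $x$ varies, the vector $(Z^j(x))_j$ takes at most $n+1$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums yield
$$
E[\Delta]\le C\sqrt{\log n}\;E\Big[b\sup_{x,y}\rho(x,y)\Big]\le C\big(E[b^2]\log n\big)^{1/2}\big(1+E[\Delta]\big)^{1/2}.
$$
By (4.1), $E[\Delta]\log n\to0$.

We have $\rho(x,y)^2\le|\Psi(x)-\Psi(y)|+\Delta$. The packing number of $(\mathbb R,\rho)$ at distance $r$ is thus at most $1+2/r^2$ when $r^2\ge2\Delta$, and it is always at most $n+1$. Symmetrize again and apply Dudley's entropy bound conditionally on the $Z^j$ (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8). This gives
$$
E\sup_{|\Psi(x)-\Psi(y)|\le\delta}\Big|\sum_j\big(Z^j(x)-Z^j(y)\big)\Big|\le C\,E\big[\sqrt{\Delta\log n}+(\delta+\Delta)^{1/4}\big].
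$$
The upper limit of the right side as $n\to\infty$ is at most $C\delta^{1/4}$, which proves equicontinuity. ∎

## 5. Application 2: Breakdown of the test at the critical mixing rate

We prove Theorem 1.3 (ii) and (iii). The chains below satisfy the null hypothesis of Section 4.1 with $g_0=0$.

### 5.1. Construction and mixing rate

Fix $j_0$ large. For each $j\ge j_0$, take the chain of Theorem 1.2 with $n=2^j$ and $u=1$. Let $w_j>0$ have sum one, and partition $(0,1)$ into intervals $J_j$ of lengths $w_j$. Put $E_j=(-J_j)\cup J_j$.

Transport the $j$-th chain to $E_j$ by the increasing map that sends $(-1,0)$ and $(0,1)$ affinely onto $-J_j$ and $J_j$. This map preserves signs and order. Call the resulting kernel $Q_j$. Its invariant law $\pi_j$ is uniform on $E_j$. Define
$$
\kappa=\sum_jw_j2^{-j},\qquad \mu=\frac1\kappa\sum_jw_j2^{-j}\pi_j,\qquad Q(x,\cdot)=(1-2^{-j})Q_j(x,\cdot)+2^{-j}\mu\quad(x\in E_j).
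$$
Start the chain from $\pi=\sum_jw_j\pi_j$, the uniform law on $(-1,1)$. The law of $(X_0,X_1)$ is then a mixture of $\mu\otimes\mu$ and the symmetric laws $\pi_j(dx)Q_j(x,dy)$. So Assumption 1.2 holds. We call each fresh draw from $\mu$ a *renewal*.

**Lemma 5.1.** *With $r(k)=\sum_jw_j(1-2^{-j})^k$, we have $\beta(2k)\le2r(k)$.*

*Proof.* Let $\alpha$ equal $2^{-j}$ on $E_j$. On functions $F$ that are constant on each $E_j$, the kernel acts by
$$
QF=(1-\alpha)F+\kappa^{-1}\alpha\,\pi(\alpha F).
$$
This is a positive semidefinite self-adjoint operator that fixes the constants. For the chain started from $\mu$, the probability of a renewal at time $k\ge1$ is therefore
$$
\kappa^{-1}\pi(\alpha\,Q^{k-1}\alpha)\ge\kappa^{-1}\pi(\alpha)^2=\kappa .
$$
Decomposing according to the last renewal, with time $0$ counted as one, gives
$$
\mu Q^k\ge\sum_jw_j2^{-j}\sum_{i=0}^k(1-2^{-j})^i\,\pi_j=\sum_jw_j\big(1-(1-2^{-j})^{k+1}\big)\pi_j .
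$$
Hence $\|\mu Q^i-\pi\|_{\rm TV}\le r(k)$ for all $i\ge k$. Also, the stationary chain has no renewal in $k$ steps with probability $r(k)$. Conditioning on the first renewal proves the bound. ∎

### 5.2. Proof of Theorem 1.3 (ii) and (iii)

The tours between successive renewals are independent and identically distributed, with mean length $1/\kappa$. Fix $j\ge j_0$ with $2^j\le n/2$. Call a tour starting at time $t$ *good* if it lies in $E_j$, contains the time $t+2^j$, and satisfies
$$
S_{t+2^j}(x^*)-S_t(x^*)\ge2^{2j/3},\qquad\text{where }x^*=X_{t+2^j}.
$$
By Theorem 1.2, a tour is good with probability at least $c\kappa^{-1}w_j2^{-j}$.

Let $\tau$ be the starting time of the first good tour, and let $x^*$ be its threshold. By the law of large numbers, at least $\lfloor\kappa n/4\rfloor$ tours start before time $n/2$ with probability tending to one. Thus
$$
P(\tau\le n/2)\ge1-\exp(-cnw_j2^{-j})-o(1).
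$$

The threshold $x^*$ is independent of $(\tau,X_0,\dots,X_{\tau-1})$. It is also known at the stopping time $\tau+2^j$, and the marks remain martingale differences when the renewal indicators are added to the filtration. Azuma's maximal inequality therefore applies to both $S_{\tau-1}(x^*)$ and $S_n(x^*)-S_{\tau+2^j}(x^*)$. For each of them, the event that $\tau\le n/2$ and its modulus exceeds $v\sqrt n$ has probability at most $2e^{-v^2/2}$. Hence
$$
P\Big(\|Z_n\|_\infty\ge\frac{2^{2j/3}-1}{\sqrt n}-2v\Big)\ge1-\exp(-cnw_j2^{-j})-4e^{-v^2/2}-o(1),\tag{5.1}
$$
where the term $o(1)$ does not depend on $j$ or $v$.

For (ii), take $w_j$ proportional to $2^{-j/3}$. Lemma 5.1 gives $\beta(k)=O(k^{-1/3})$. For fixed $v\ge1$, let $j$ be the least integer with $2^{2j/3}\ge4v\sqrt n$. Then $nw_j2^{-j}\ge cv^{-2}$, and (5.1) yields
$$
\liminf_nP(\|Z_n\|_\infty\ge v)\ge cv^{-2}-4e^{-v^2/2}.
$$
This proves the stated bound for large $v$. It excludes convergence to $B\circ\Psi$, whose supremum has a Gaussian tail.

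For (iii), take $w_j$ proportional to $j^{-2}$. Lemma 5.1 gives $\beta(k)\to0$. Let $2^j$ be the largest power of two not exceeding $n/\log^3n$, and let $v=\log n$. Then $nw_j2^{-j}\to\infty$, so the right side of (5.1) tends to one. The level on its left side is at least $cn^{1/6}/\log^2n$ for large $n$. ∎
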